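# State Estimation from a Single Bearing with a Biased Gyroscope: No Extra Excitation up to a Sharp Limit on the Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation of position, velocity and attitude from an inertial measurement unit, one body-frame vector observation and one landmark bearing, when the gyroscope has an unknown bias. For an exact gyroscope, Benahmed and Berkane proved global exponential convergence under persistency of excitation (PE) of the bearing. We show that the same PE condition suffices for a biased gyroscope, provided that the angular rate has a known bound and that known bounds $\bar b,\bar v,\bar a$ on the bias, speed and acceleration satisfy $\min\{2\bar b\bar v,\bar a\}<\gamma$. Here $\gamma$ is the component of gravity orthogonal to the observed vector, and $\bar a$ may be infinite. The observer converges exponentially from every initial state estimate and tolerates slow bias drift. The inequality is sharp: when it fails, no estimator converges on all admissible motions. We also estimate constant gyroscope and accelerometer biases of any size, for bounded speed and angular rate, whenever the model with accelerometer bias is uniformly observable with an exact gyroscope.

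## I. Introduction

An inertial navigation system integrates the readings of an inertial measurement unit (IMU), and it drifts unless other sensors correct it. Where satellite positioning is unavailable, the correction may have to come from a magnetometer and the direction to one landmark. Benahmed and Berkane [1] showed that these sensors determine position, velocity and attitude. They wrote the kinematics as a linear time-varying (LTV) system in the body frame and proved it uniformly observable when the inertial bearing is persistently exciting (PE). A Riccati observer [2] then converges globally and exponentially. They left global convergence with a biased IMU as future work.

The LTV approach has since been extended to other sensors and to unknown landmarks [3], [4], and exact observability tests are now available [5]. It relies on the true angular velocity, because a gyroscope bias multiplies the unknown state. Yi, Jin and Manchester [6] treat an accelerometer bias globally with one bearing and only interval excitation, but their model has an exact gyroscope. Abi *et al.* [7] treat both biases in monocular odometry and obtain local exponential stability. Global and semi-global results with gyroscope bias are given in [8], [9], using position information expressed in the inertial frame. A single body-frame vector also reveals the bias [10], [11], but only if the vehicle keeps rotating so that this vector is itself PE. The condition of [1] requires no rotation.

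In this paper, we determine exactly when the PE condition of [1] remains sufficient with a biased gyroscope. Let $\bar b,\bar v,\bar a$ be known bounds on the bias, speed and acceleration, and let the angular rate have a known bound $\bar\omega\ge\bar b$. Let $\gamma$ be the component of gravity orthogonal to the observed vector.

1. If $\min\{2\bar b\bar v,\bar a\}<\gamma$, a finite-dimensional continuous-time observer estimates the full state and a constant bias exponentially, from every initial state estimate. It differentiates no measurement, and slow bias drift causes a proportional error (Theorem 1). Its gain depends on the PE constants, and a restart rule removes this dependence for a constant bias (Corollary 1).
2. Otherwise, two admissible PE motions produce identical measurements, so no estimator converges on both (Theorem 3).
3. With an accelerometer bias, PE of the bearing is no longer enough. If the augmented LTV model is uniformly observable with an exact gyroscope, however, constant biases of any size in both sensors can be estimated, at any bounded speed and angular rate (Theorem 2).

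The main step is a filter that recovers the rotation angle about the observed vector to within less than a half turn, without using the bearing. Low-pass filtering the accelerometer in a gyroscope-propagated frame is a known technique [12]. The new point is that a half-sine kernel gives a worst-case guarantee all the way to the limit $2\bar b\bar v=\gamma$. We also use the body-frame model of [1], the single-vector bias relation behind [10], [11], and Kreisselmeier's regressor extension [13].

Section II fixes the notation and Section III states the problem. Section IV presents the observers and their analysis. Section V gives the example that proves sharpness, and Section VI concludes.

## II. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. For $x,y\in\mathbb R^3$ we write $[x]_\times y=x\times y$, and for a unit vector $x$ we set $\Pi_x=I_3-xx^\top$. Vertical stacking is denoted by $\mathrm{col}$, and the norm of $L^1(0,\infty)$ by $\|\cdot\|_1$. We write $\mathbb R_-=(-\infty,0]\subset\mathbb C$, and $\operatorname{Arg}$ is the principal argument.

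### A. Uniform Observability and Fading Norms

**Definition 1 (Uniform Observability).** Let $\Phi$ be the transition matrix of $A(t)$. The pair $(A,C)$ is uniformly observable (UO) if there are $L,\mu_o>0$ such that
$$\int_t^{t+L}\|C(s)\Phi(s,t)\xi\|^2ds\ge\mu_o\|\xi\|^2\qquad\text{for all }t\ge0\text{ and all }\xi .$$

For a gain $\varepsilon>0$ and a continuous signal $f$, define
$$\langle f\rangle_t=\sup_{0\le s\le t}e^{-\varepsilon(t-s)/2}\|f(s)\| .$$
If $\|f_1(t)\|\le\langle f_2\rangle_t$ for all $t$, then $\langle f_1\rangle_t\le\langle f_2\rangle_t$ for all $t$. Moreover,
$$\int_0^te^{-\alpha(t-s)}\|f(s)\|\,ds\le\frac2\alpha\langle f\rangle_t\qquad\text{for }\alpha\ge\varepsilon. \tag{1}$$

## III. Problem Formulation

Place the origin of the inertial frame at the known landmark. The position $p$, velocity $v$ and attitude $R\in SO(3)$ of the vehicle satisfy
$$\dot p=v,\qquad \dot v=g+Ra^{\mathcal B},\qquad \dot R=R[\omega]_\times . \tag{2}$$
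Here $g$ is the known gravity vector. The specific force $a^{\mathcal B}$ and the angular velocity $\omega$ are continuous, and $p(t)\ne0$. Let $m$ be a known constant unit vector. We write $p^{\mathcal B},v^{\mathcal B},g^{\mathcal B},m^{\mathcal B}$ for $R^\top p,R^\top v,R^\top g,R^\top m$.

**Assumption 1 (Measurements).** The measured signals are
$$a^{\mathcal B},\qquad m^{\mathcal B},\qquad \eta^{\mathcal B}=p^{\mathcal B}/\|p^{\mathcal B}\|,\qquad \omega_y=\omega+b,$$
where the bias $b$ is unknown and continuously differentiable. Moreover, $\gamma:=\|m\times g\|>0$.

We set $D=\sup_t\|\dot b(t)\|$, so a constant bias corresponds to $D=0$.

**Assumption 2 (Bounds).** There are known constants $0<\bar b\le\bar\omega<\infty$, $0<\bar v<\infty$ and $0<\bar a\le\infty$ such that, at all times,
$$\|b\|\le\bar b,\qquad\|\omega\|\le\bar\omega,\qquad\|v\|\le\bar v,\qquad\|\dot v\|\le\bar a .$$

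**Assumption 3 (Excitation).** There are $\delta,\mu>0$ such that the inertial bearing $\eta=p/\|p\|$ satisfies
$$\frac1\delta\int_t^{t+\delta}\Pi_{\eta(s)}\,ds\ge\mu I_3\qquad\text{for all }t\ge0 .$$

Assumption 3 is the hypothesis of [1, Lemma 1]. Our objective is to estimate $(p,v,R,b)$ on every motion that satisfies these assumptions. For a constant bias, this will turn out to be possible if and only if
$$\boxed{\ \min\{2\bar b\bar v,\ \bar a\}<\gamma .\ } \tag{3}$$
For example, if $\gamma=4\ \mathrm{m/s^2}$ and $\bar b=1^\circ/\mathrm s$, then (3) allows speeds up to $114\ \mathrm{m/s}$ with no restriction on the acceleration.

Throughout, $c,c_1,c_2,\dots$ denote positive constants that depend only on $g$, $m$ and the bounds in Assumption 2. Constants $K_\varepsilon$ may also depend on the gain $\varepsilon$, and constants $K$ may depend on $\delta,\mu$ as well. Unnumbered constants may change from line to line.

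## IV. Main Results

The observer has three parts: a Riccati observer driven by the corrected gyroscope, a filter that gives a coarse heading, and a bias estimator. We analyse each part and then close the loop by a small-gain argument.

### A. The Riccati Observer with an Inexact Angular Velocity

As in the reduced-order model of [1], the state $x=\mathrm{col}(p^{\mathcal B},v^{\mathcal B},g^{\mathcal B})$ satisfies $\dot x=A(\omega)x+Ba^{\mathcal B}$ and $Cx=0$, where
$$A(\omega)=\begin{bmatrix}-[\omega]_\times&I_3&0\\0&-[\omega]_\times&I_3\\0&0&-[\omega]_\times\end{bmatrix},\qquad B=\begin{bmatrix}0\\I_3\\0\end{bmatrix},\qquad C=\begin{bmatrix}\Pi_{\eta^{\mathcal B}}&0&0\end{bmatrix}.$$
Given a continuous bias estimate $\hat b$, let $\hat A=A(\omega_y-\hat b)$. We use the standard Riccati observer with exponential forgetting [14]:
$$\begin{aligned}\dot{\hat x}&=\hat A\hat x+Ba^{\mathcal B}-PC^\top C\hat x,\\ \dot P&=\hat AP+P\hat A^\top-PC^\top CP+P,\qquad P(0)=I.\end{aligned}\tag{4}$$
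Write $\hat x=\mathrm{col}(\hat p^{\mathcal B},\hat v^{\mathcal B},\hat g^{\mathcal B})$, $\tilde x=x-\hat x$ and $\tilde b=b-\hat b$.

**Lemma 1.**

(a) The matrix $P(t)$ exists and is positive definite, $\|P(t)\|\le ce^t(1+t)^4$, and
$$\|\tilde x(t)\|\le\|P(t)\|^{1/2}\Big(e^{-t/2}\|\tilde x(0)\|+c\int_0^te^{-(t-s)/2}\|\tilde b(s)\|\,\|x(s)\|\,ds\Big). \tag{5}$$

(b) Suppose that $(A(\omega),C)$ is UO. There are $\beta_0,P_0>0$, depending only on $L,\mu_o$, such that $\|P(t)\|\le P_0$ whenever $t\ge L$ and $\|\tilde b\|\le\beta_0$ on $[t-L,t]$.

(c) Under Assumption 3, $(A(\omega),C)$ is UO with constants depending only on $\delta,\mu$. If also $\|v\|\le\bar v$, then $\|x\|\le X_0:=\bar v\delta/\sqrt\mu+\bar v+\|g\|$.

**Proof.** (a) Let $Q\in SO(3)$ solve $\dot Q=Q[\omega_y-\hat b]_\times$. Multiplying each block of the state by $Q$ turns $\hat A$ into a triple integrator. Hence the transition matrix $\hat\Phi$ of $\hat A$ satisfies
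$$\|\hat\Phi(s,t)\|\le c(1+|t-s|)^2, \tag{6}$$
whatever $\hat b$ is. The matrix $S=P^{-1}$ solves $\dot S=-S-\hat A^\top S-S\hat A+C^\top C$, so
$$S(t)=e^{-t}\hat\Phi(0,t)^\top\hat\Phi(0,t)+\int_0^te^{-(t-s)}\hat\Phi(s,t)^\top C^\top C\,\hat\Phi(s,t)\,ds. \tag{7}$$
By (6), this gives $0<S\le cI$ and the bound on $P$. The error obeys
$$\dot{\tilde x}=(\hat A-PC^\top C)\tilde x+(I_3\otimes[\tilde b]_\times)x .$$
Thus $U=(\tilde x^\top S\tilde x)^{1/2}$ satisfies $\frac{d}{dt}U^2\le-U^2+2cU\|\tilde b\|\|x\|$, which yields (5).

(b) Let $\Phi$ be the transition matrix of $A(\omega)$, which also satisfies (6). Variation of constants gives
$$\|\hat\Phi(s,t-L)-\Phi(s,t-L)\|\le cL(1+L)^4\beta_0\qquad\text{for }s\in[t-L,t].$$
For small $\beta_0$, the inequality of Definition 1 therefore holds for $\hat\Phi$ on this window, with constant $\mu_o/4$. By (6) and (7), $S(t)\ge e^{-L}\mu_o\,c^{-1}(1+L)^{-4}I$.

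(c) The first claim is the observability result of [1]. We give a direct proof because we need uniform constants. One has $\|C(s)\Phi(s,t)\xi\|=\|\Pi_{\eta(s)}q(s)\|$, where $q$ is the quadratic polynomial with $\mathrm{col}(q,\dot q,\ddot q)(t)=(I_3\otimes R(t))\xi$.

Take $L=16\delta/\sqrt\mu$, and let $\bar q=\|q(s_0)\|$ be the maximum of $\|q\|$ on $[t,t+L]$. Markov's inequality for quadratics gives $\|\dot q\|\le8\bar q/L$ there. On a subinterval of length $\delta$ containing $s_0$, the $L^2$ norm of $\Pi_\eta q$ is therefore at least
$$\bar q\sqrt\delta\,(\sqrt\mu-8\delta/L)=\bar q\sqrt{\delta\mu}/2 .$$
By equivalence of norms on quadratics, $\bar q/\|\xi\|$ has a positive lower bound depending only on $L$. This proves UO.

Finally, $\Pi_{\eta(s)}p(t)=\Pi_{\eta(s)}(p(t)-p(s))$. Averaging the squared norm over $s\in[t,t+\delta]$ gives $\mu\|p(t)\|^2\le\bar v^2\delta^2$. ∎

For $\tilde b\equiv0$, Lemma 1 recovers the exponential convergence of [1]. A large $\tilde b$ can destroy the excitation seen by (4), so we first need a rough bias estimate that does not rely on the bearing.

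### B. A Coarse Heading Filter

Let $n=(m\times g)/\gamma$ and $u=m\times v$. By (2),
$$R(a^{\mathcal B}\times m^{\mathcal B})=\gamma n-\dot u. \tag{8}$$
The measured vector $a^{\mathcal B}\times m^{\mathcal B}$ thus indicates the direction $n$, up to the derivative of a bounded signal. We identify the plane $m^\perp$ with $\mathbb C$ through $\xi\mapsto n^\top\xi+i\,m^\top(n\times\xi)$. Then $n$ becomes $1$, and $[m]_\times$ becomes multiplication by $i$.

The next lemma is the only place where (3) is used.

**Lemma 2.** Suppose that (3) holds. There are a Hurwitz matrix $\Lambda\in\mathbb R^{N\times N}$, vectors $l_1,l_2\in\mathbb R^N$ with $l_2^\top l_1=0$, and $f_0>0$, all depending only on $\gamma,\bar b,\bar v,\bar a$, with the following property. Let $\beta$ be real and continuous with $|\beta|\le\bar b$. Let $u$ be complex and continuously differentiable with $|u|\le\bar v$ and $|\dot u|\le\bar a$. Then the solution of
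$$\dot W=(\Lambda-i\beta I)W+l_1(\gamma-\dot u),\qquad W(0)=-\gamma\Lambda^{-1}l_1, \tag{9}$$
satisfies $\|W(t)\|\le c$ and $\operatorname{dist}(l_2^\top W(t),\mathbb R_-)\ge f_0$ for all $t\ge0$.

**Proof.** Extend the signals to negative times by $\beta=0$ and $u=u(0)$. Fix $t$ and put $\varphi(s)=\int_{t-s}^t\beta$, so that $|\varphi'|\le\bar b$. For an absolutely continuous kernel $k$ with $k,k'\in L^1$, define
$$J(k)=\int_0^\infty k(s)e^{-i\varphi(s)}\big(\gamma-\dot u(t-s)\big)\,ds .$$
Then $W(t)=J(e^{\Lambda\,\cdot}\,l_1)$. Integration by parts gives
$$J(k)=\gamma\int_0^\infty ke^{-i\varphi}ds-k(0)u(t)-\int_0^\infty(k'-i\varphi'k)e^{-i\varphi}u(t-s)\,ds, \tag{10}$$
and hence
$$\|J(k)\|\le(\gamma+\bar b\bar v)\|k\|_1+\bar v\big(\|k'\|_1+\|k(0)\|\big). \tag{11}$$
This bounds $W$. Every real decaying exponential polynomial has the form $l_2^\top e^{\Lambda s}l_1$ with $\Lambda$ Hurwitz. It therefore suffices to find one such kernel $k$, independent of $t,\beta,u$, with $k(0)=0$ and
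$$\operatorname{Re}\big(e^{i\varphi_0}J(k)\big)\ge f_0\quad\text{for some }\varphi_0\in[-\pi/2,\pi/2]. \tag{12}$$
Indeed, $\operatorname{Re}(e^{i\varphi_0}\zeta)\le0$ for $\zeta\in\mathbb R_-$, so (12) gives the distance bound.

*Case $\bar a<\gamma$.* Take $k(s)=\alpha^2se^{-\alpha s}$. Since $\int k=1$ and $\int sk=2/\alpha$, we get $|J(k)-\gamma|\le\bar a+2\gamma\bar b/\alpha$. For $\alpha=4\gamma\bar b/(\gamma-\bar a)$, (12) holds with $\varphi_0=0$ and $f_0=(\gamma-\bar a)/2$.

*Case $2\bar b\bar v<\gamma$.* Let $\tau=\pi/(2\bar b)$, and consider first the half-sine kernel
$$k_*(s)=\sin(\bar bs)\ \text{ on }[0,2\tau],\qquad k_*(s)=0\ \text{ for }s>2\tau .$$
Take $\varphi_0=\varphi(\tau)\in[-\pi/2,\pi/2]$. On $[0,2\tau]$ we have $|\varphi(s)-\varphi_0|\le\bar b|s-\tau|\le\pi/2$. Consequently, on this interval,
$$\cos(\varphi(s)-\varphi_0)\ge k_*(s),\qquad |k_*'-i\varphi'k_*|^2\le (k_*')^2+\bar b^2k_*^2=\bar b^2 .$$
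By (10),
$$\operatorname{Re}\big(e^{i\varphi_0}J(k_*)\big)\ge\gamma\int_0^{2\tau}k_*^2\,ds-2\tau\bar b\bar v=\tau(\gamma-2\bar b\bar v)>0 .$$

It remains to approximate $k_*$. Finite sums $\varrho(s)=\sum_{j\ge1}\varrho_je^{-js}$ are dense in $L^1(0,\infty)$, because the substitution $y=e^{-s}$ reduces this claim to the density of polynomials in $L^1(0,1)$. Choose $\varrho$ with $\|\varrho-k_*'-k_*\|_1\le\alpha$, and let $k'+k=\varrho$ with $k(0)=0$. Then $\|k-k_*\|_1\le\alpha$ and $\|k'-k_*'\|_1\le2\alpha$. For small $\alpha$, (11) gives (12) with $f_0=\tau(\gamma-2\bar b\bar v)/2$. ∎

Fix such a filter, and fix $\lambda_0\in(0,1/2]$ with $\|e^{\Lambda s}\|\le ce^{-\lambda_0s}$. We implement it in the body frame, with state $Z\in\mathbb R^{3\times N}$:
$$\dot Z=-[\omega_y-\Pi_{m^{\mathcal B}}\hat b]_\times Z+Z\Lambda^\top+(a^{\mathcal B}\times m^{\mathcal B})\,l_1^\top. \tag{13}$$
Its initial value is $Z(0)=-(m^{\mathcal B}(0)\times\hat g_0)(\Lambda^{-1}l_1)^\top$, where $\hat g_0$ is the projection of $\hat g^{\mathcal B}(0)$ onto the ball of radius $\|g\|$. With $f=Zl_2$ and $\hat n=(m^{\mathcal B}\times\hat g^{\mathcal B})/\gamma$, define
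$$r=\frac{(m^{\mathcal B})^\top(f\times Z\Lambda^\top l_2)}{\max\{\|f\|^2,f_0^2\}},\qquad \hat\theta=\sigma\big(\hat n^\top f+i\,(m^{\mathcal B})^\top(\hat n\times f)\big), \tag{14}$$
where
$$\sigma(\zeta)=\min\{1,\operatorname{dist}(\zeta,\mathbb R_-)/f_0\}\operatorname{Arg}\zeta,\qquad \sigma=0\text{ on }\mathbb R_- .$$
The function $\sigma$ is bounded by $\pi$ and globally Lipschitz, with constant $(\pi+1)/f_0$. The signal $r$ measures how fast $f$ turns relative to the gyroscope-propagated frame. The signal $\hat\theta$ estimates the angle between $f$ and $R^\top n$.

### C. The Bias Estimator

For $\varepsilon\in(0,\lambda_0]$, introduce the filters
$$\begin{aligned}\dot M&=\varepsilon(m^{\mathcal B}-M),\\
\dot w_1&=\varepsilon(\omega_y\times m^{\mathcal B}-y_1),& y_1&=w_1+\varepsilon m^{\mathcal B},\\
\dot w_2&=\varepsilon(r-y_2),& y_2&=w_2-\varepsilon\hat\theta,\\
\dot G&=\varepsilon([M]_\times^\top[M]_\times-G),&\dot h&=\varepsilon(M\times y_1-h).\end{aligned}\tag{15}$$
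They are initialized so that $M(0)=y_1(0)=0$, $y_2(0)=0$, $G(0)=I_3$ and $h(0)=\hat b_0$, where $\|\hat b_0\|\le\bar b$. We will see that $y_1$ and $y_2$ approximate $b\times M$ and $M^\top b$. The bias estimate is
$$\hat b=H^{-1}\big(M\operatorname{sat}(y_2)+\kappa h\big),\qquad H=MM^\top+\kappa G. \tag{16}$$
Here $\operatorname{sat}$ is the projection onto $[-\bar b,\bar b]$, and the weight $\kappa$ is given by the next lemma. Note that $\hat b(0)=\hat b_0$, $\|M\|\le1$ and $e^{-\varepsilon t}I_3\le G(t)\le I_3$.

**Lemma 3.** Let $0<\varepsilon\le1/2$ and $\|\omega\|\le\bar\omega$.

(a) For all $T,\alpha>0$ there is $\rho=\rho(\varepsilon,\bar\omega,T,\alpha)>0$ with the following property. Let $\|d\|\le2$ and $d^\top G(t)d\le\rho$. If $t<T$, then $\|d\|\le\alpha$. If $t\ge T$, then $\|m^{\mathcal B}(s)\times d\|\le\alpha$ for all $s\in[t-T,t]$.

(b) For $\kappa=1/\rho(\varepsilon,\bar\omega,2/\varepsilon,\varepsilon)$ and all $t\ge0$,
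$$H\ge\tfrac14I_3,\qquad\|H^{-1}M\|\le2,\qquad\|m^{\mathcal B}\times H^{-1}M\|\le\varepsilon .$$

**Proof.** (a) For $t<T$ it suffices that $\rho\le\alpha^2e^{-\varepsilon T}$. For $t\ge T$, let $\psi=M\times d$ and let $\bar\psi$ be the maximum of $\|\psi\|$ on $[t-T,t]$. We have $\dot\psi=\varepsilon(m^{\mathcal B}\times d-\psi)$, so $\|\dot\psi\|\le2$. Therefore
$$\rho\ge\varepsilon e^{-\varepsilon T}\int_{t-T}^t\|\psi\|^2ds\ge\varepsilon e^{-\varepsilon T}\,\frac{\bar\psi^2}{4}\min\{T,\bar\psi/4\}.$$
Integrate the equation for $\psi$ over a subinterval of length $\tau=\min\{T,\alpha/(2\bar\omega)\}$ containing $s$. Since $m^{\mathcal B}\times d$ is $2\bar\omega$-Lipschitz,
$$\|m^{\mathcal B}(s)\times d\|\le\Big(1+\frac2{\varepsilon\tau}\Big)\bar\psi+\bar\omega\tau .$$
The right side is at most $\alpha$ once $\rho$ is small enough.

(b) Let $d$ be a unit vector. If $\kappa d^\top Gd>1$, then $d^\top Hd>1$. Otherwise, (a) gives $t\ge2/\varepsilon$ and $\|m^{\mathcal B}\times d\|\le1/2$ on $[t-2/\varepsilon,t]$. On this interval, $d^\top m^{\mathcal B}$ keeps its sign and has modulus at least $\sqrt3/2$. Hence
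$$|d^\top M(t)|\ge\tfrac{\sqrt3}2(1-e^{-2})-e^{-2}>\tfrac12 .$$
This proves $H\ge I_3/4$.

Now let $d=H^{-1}M$. From $(M^\top d)^2\le d^\top Hd=M^\top d$ we get $d^\top Hd\le1$. Thus $\|d\|\le2$ and $d^\top Gd\le1/\kappa$, and (a) gives the last claim. ∎

The observer (4), (13)–(16) has no algebraic loop, and its right side is locally Lipschitz in its state. The signals $M,w_1,G,h$ solve linear equations that do not involve the other states. Because of the saturation, $\hat b$ is then bounded on bounded intervals. So are $P^{\pm1}$, $\hat x$, $Z$ and $w_2$, and solutions exist for all $t\ge0$.

Define
$$\Delta(t)=e^{-\varepsilon t/2}\big(\|\tilde x(0)\|+\|\tilde b(0)\|\big)+D .$$
The following lemma uses no excitation. It shows that the bias error becomes small whatever the Riccati observer does, and that its gain with respect to $\tilde x$ is small.

**Lemma 4.** Let Assumptions 1 and 2 and condition (3) hold. There are $\varepsilon_1,c_1,c_2>0$, depending only on $g$, $m$ and the bounds, such that for $\varepsilon\le\varepsilon_1$,
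$$\langle\tilde b\rangle_t\le c_2\varepsilon\langle\tilde x\rangle_t+K_\varepsilon\Delta(t)\qquad\text{for all }t\ge0. \tag{17}$$
Moreover, there are $t_1,D_0>0$, depending on the same data and on $\varepsilon$, such that if $D\le D_0$, then for every $\hat x(0)$,
$$\|\tilde b(t)\|\le c_1\varepsilon\qquad\text{for all }t\ge t_1. \tag{18}$$

**Proof.** Let $\Delta_1$ be defined as $\Delta$, with $\|\tilde x(0)\|$ replaced by $\min\{1,\|\tilde x(0)\|\}$. Note that $\langle\Delta_1\rangle_t=\Delta_1(t)$.

*Step 1: the regression errors.* Since $\dot m^{\mathcal B}=-\omega\times m^{\mathcal B}$, we have $\dot y_1=\varepsilon(b\times m^{\mathcal B}-y_1)$. The errors $\tilde y_1=y_1-b\times M$ and $\tilde h=h-Gb$ therefore satisfy
$$\dot{\tilde y}_1=-\varepsilon\tilde y_1-\dot b\times M,\qquad \dot{\tilde h}=-\varepsilon\tilde h+\varepsilon M\times\tilde y_1-G\dot b, \tag{19}$$
with $\tilde y_1(0)=0$ and $\tilde h(0)=-\tilde b(0)$. Thus $\|\tilde h\|\le e^{-\varepsilon t}\|\tilde b(0)\|+2D/\varepsilon$.

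Put $z=y_2-M^\top b$ and $z_s=\operatorname{sat}(y_2)-M^\top b$, so that $|z_s|\le\min\{|z|,2\bar b\}$. By (16),
$$\tilde b=-H^{-1}(Mz_s+\kappa\tilde h). \tag{20}$$
Lemma 3(b) gives
$$\|\tilde b\|\le2|z_s|+K_\varepsilon\Delta_1,\qquad \|\Pi_{m^{\mathcal B}}\tilde b\|\le\varepsilon|z_s|+K_\varepsilon\Delta_1. \tag{21}$$

*Step 2: the ideal filter.* Let $Z_*$ solve (13) with $b$ and $g^{\mathcal B}(0)$ in place of $\hat b$ and $\hat g_0$. Let $r_*$ be the corresponding value of $r$. With $\beta=b^\top m^{\mathcal B}$, we have $\omega_y-\Pi_{m^{\mathcal B}}b=\omega+\beta m^{\mathcal B}$. By (8),
$$\frac d{dt}(RZ_*)=-\beta[m]_\times RZ_*+RZ_*\Lambda^\top+(\gamma n-\dot u)\,l_1^\top .$$
The columns of $RZ_*$ therefore lie in $m^\perp$. Read as complex numbers, they form the solution $W$ of (9).

By Lemma 2, $\|Z_*\|\le c$, and $F=l_2^\top W$ stays at distance at least $f_0$ from $\mathbb R_-$. Hence $\theta=\operatorname{Arg}F=\sigma(F)$ is continuously differentiable. Since $l_2^\top l_1=0$, we have $\dot F=-i\beta F+l_2^\top\Lambda W$, and so
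$$\dot\theta=-\beta+\operatorname{Im}\big(l_2^\top\Lambda W/F\big)=r_*-\beta. \tag{22}$$

*Step 3: the implemented filter.* The difference $\tilde Z=Z-Z_*$ satisfies
$$\dot{\tilde Z}=-[\omega_y-\Pi_{m^{\mathcal B}}\hat b]_\times\tilde Z+\tilde Z\Lambda^\top-[\Pi_{m^{\mathcal B}}\tilde b]_\times Z_*,$$
and $\|\tilde Z(0)\|\le c\min\{1,\|\tilde x(0)\|\}$. The homogeneous flow multiplies by a rotation on the left and by $e^{\Lambda^\top(t-s)}$ on the right. By (1) and (21),
$$\langle\tilde Z\rangle_t\le c\varepsilon\langle z_s\rangle_t+K_\varepsilon\Delta_1(t). \tag{23}$$

With $\vartheta=\theta-\hat\theta$, we also have
$$|r-r_*|\le c\|\tilde Z\|,\qquad|\vartheta|\le\min\big\{2\pi,\ c(\|\tilde x\|+\|\tilde Z\|)\big\}. \tag{24}$$
The first bound holds because $f\mapsto f/\max\{\|f\|^2,f_0^2\}$ is bounded and globally Lipschitz, and $Z_*$ is bounded. For the second, the argument of $\sigma$ in (14) equals $F$ when $(Z,\hat g^{\mathcal B})=(Z_*,g^{\mathcal B})$. Lipschitz continuity gives the bound when $\|\tilde x\|+\|\tilde Z\|\le1$, and $|\vartheta|\le2\pi$ gives it otherwise.

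*Step 4: the heading regression.* The signal $z-\varepsilon\vartheta=w_2-M^\top b-\varepsilon\theta$ is differentiable. By (15) and (22),
$$\frac d{dt}(z-\varepsilon\vartheta)=-\varepsilon(z-\varepsilon\vartheta)-\varepsilon^2\vartheta+\varepsilon(r-r_*)-M^\top\dot b .$$
Since $z(0)=0$, (1) gives $\langle z\rangle_t\le4\varepsilon\langle\vartheta\rangle_t+2\langle r-r_*\rangle_t+D/\varepsilon$. Together with (23) and (24), this yields
$$\langle z\rangle_t\le4\varepsilon\langle\vartheta\rangle_t+c\varepsilon\langle z_s\rangle_t+K_\varepsilon\Delta_1(t). \tag{25}$$

We use (25) twice. First, insert $|\vartheta|\le2\pi$, $|z_s|\le2\bar b$ and $\|\tilde b(0)\|\le2\bar b$ on its right side. By (21),
$$\|\tilde b(t)\|\le c\varepsilon+K_\varepsilon(e^{-\varepsilon t/2}+D),$$
which proves (18).

Second, insert $|z_s|\le|z|$, the linear bound on $\vartheta$ in (24), and (23). This gives
$$\langle z\rangle_t\le c\varepsilon\langle\tilde x\rangle_t+c\varepsilon\langle z\rangle_t+K_\varepsilon\Delta(t).$$
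Choose $\varepsilon_1\le\lambda_0$ with $c\varepsilon_1\le1/2$ and absorb the second term. Then (21) gives (17). ∎

### D. Convergence of the Full Observer

The attitude is reconstructed algebraically, as in [1], [15]. Let $\hat R$ be a rotation nearest, in the Frobenius norm, to
$$\begin{bmatrix}m&n&m\times n\end{bmatrix}\begin{bmatrix}m^{\mathcal B}&\hat n&m^{\mathcal B}\times\hat n\end{bmatrix}^\top,$$
and set $\hat p=\hat R\hat p^{\mathcal B}$ and $\hat v=\hat R\hat v^{\mathcal B}$. The displayed matrix is within Frobenius distance $\sqrt2\|\tilde x\|/\gamma$ of $R$, and the projection at most doubles this distance. Hence
$$\|p-\hat p\|+\|v-\hat v\|+\|R-\hat R\|\le c(1+\|x\|)\|\tilde x\|. \tag{26}$$

**Theorem 1.** Let Assumptions 1–3 and condition (3) hold. There is $\varepsilon^*>0$, depending only on $g,m,\delta,\mu$ and the bounds, with the following property. For each $\varepsilon\in(0,\varepsilon^*]$ there are $K,D_0>0$ such that the observer (4), (13)–(16), initialized as specified, satisfies
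$$\|p-\hat p\|+\|v-\hat v\|+\|R-\hat R\|+\|b-\hat b\|\le Ke^{-\varepsilon t/2}\big(\|\tilde x(0)\|+\|\tilde b(0)\|\big)+KD .$$
This holds for all $t\ge0$, all admissible motions with $D\le D_0$, all $\hat x(0)\in\mathbb R^9$ and all $\|\hat b_0\|\le\bar b$. In particular, for a constant bias the convergence is global and exponential, uniformly over the admissible motions.

**Proof.** Let $\varepsilon\le\varepsilon_1$. Suppose first that, for some $t_2,\bar P,X$,
$$\|P(t)\|\le\bar P,\qquad\|x(t)\|\le X\qquad\text{for }t\ge t_2, \tag{27}$$
and allow $K$ to depend on these three numbers.

On $[0,t_2]$, Lemma 1(a) and (c) give $\|\tilde x(t)\|\le K\|\tilde x(0)\|+K\int_0^t\|\tilde b\|$. Insert (17) and apply Gronwall's inequality to $\sup_{s\le t}\|\tilde x(s)\|$. This shows that $\|\tilde x\|+\|\tilde b\|\le K\Delta$ on $[0,t_2]$.

For $t\ge t_2$, split the integral in (5) at $t_2$ and use (1). Combining the two ranges and then using (17), we obtain, for all $t\ge0$,
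$$\langle\tilde x\rangle_t\le K\Delta(t)+cX\bar P^{1/2}\langle\tilde b\rangle_t\le K\Delta(t)+c_3\varepsilon X\bar P^{1/2}\langle\tilde x\rangle_t .$$
It follows that $\|\tilde x\|+\|\tilde b\|\le K\Delta$ at all times, provided that
$$c_3\varepsilon X\bar P^{1/2}\le\tfrac12. \tag{28}$$

Now take $L,\beta_0,P_0,X_0$ from Lemma 1. They do not depend on $\varepsilon$. Choose $\varepsilon^*\le\varepsilon_1$ with $c_1\varepsilon^*\le\beta_0$ and $c_3\varepsilon^*X_0P_0^{1/2}\le1/2$. By (18) and Lemma 1(b), conditions (27) and (28) hold with $t_2=t_1+L$, $\bar P=P_0$ and $X=X_0$. These numbers do not depend on the particular motion or on the initial estimates. The claim follows from (26). ∎

The observer of [1] can be tuned without knowing $\delta$ and $\mu$. A restart rule gives ours the same property. Start each run with $\hat x=0$, $\hat b_0=0$ and the other initial values specified above. After a run has lasted $t_1(\varepsilon)+1/\varepsilon$, stop it at the first time when
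$$\max\{\|P\|,\|\hat x\|^2\}\ge\varepsilon^{-1/2},$$
and start a new run with gain $\varepsilon/2$.

**Corollary 1.** Let Assumptions 1–3 and condition (3) hold, with $b$ constant. There is an initial gain $\varepsilon_0$, independent of $\delta$ and $\mu$, such that only finitely many restarts occur and all estimation errors converge to zero exponentially. The constants of convergence may depend on the motion.

**Proof.** Measure time from the start of a run. By (19), $\tilde h=-e^{-\varepsilon t}b$. Since $H\ge\kappa e^{-\varepsilon t}I_3$, (20) gives $\|\tilde b\|\le5\bar b$.

Suppose that $c_1\varepsilon\le\beta_0$ and $1/\varepsilon\ge L$. After the waiting time, (18) and Lemma 1 give $\|P\|\le P_0$ and $\|\hat x\|\le X_0+cX_0P_0^{1/2}$. These bounds do not depend on $\varepsilon$, so a run with sufficiently small gain never stops.

In the last run, $\|P\|^{1/2}$ and $\|\hat x\|$ are eventually at most $\varepsilon^{-1/4}$. Let $X_\infty=\limsup_{t\to\infty}\|x\|$, which is finite by Lemma 1(c). By (5) and (18),
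$$X_\infty\le\varepsilon^{-1/4}+c_4\varepsilon^{3/4}X_\infty .$$
Choose $\varepsilon_0\le\varepsilon_1$ with $c_4\varepsilon_0^{3/4}\le1/2$ and $3c_3\varepsilon_0^{1/2}\le1/2$. Then $X_\infty\le2\varepsilon^{-1/4}$. Hence (27) and (28) hold for some $t_2$, with $X=3\varepsilon^{-1/4}$ and $\bar P=\varepsilon^{-1/2}$, and the proof of Theorem 1 applies. ∎

### E. Adding an Accelerometer Bias

Suppose now that the accelerometer measures $a_y=a^{\mathcal B}+b_a$, with $b_a$ constant and unknown. Assumption 3 is then insufficient, even with an exact gyroscope. Indeed, take a PE motion with constant attitude $R$, and let $E\neq I_3$ be a rotation about $m$. The motion $(Ep,ER)$ has the same $\omega$, $\eta^{\mathcal B}$ and $m^{\mathcal B}$. Its specific force differs by the constant $R^\top(g-E^\top g)$, which can be absorbed into $b_a$.

With an exact gyroscope, the method of [1] would use the state $x_a=\mathrm{col}(x,b_a)$, the input $a_y$ and the matrices
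$$A_a(\omega)=\begin{bmatrix}A(\omega)&-B\\0&0\end{bmatrix},\qquad B_a=\begin{bmatrix}B\\0\end{bmatrix},\qquad C_a=\begin{bmatrix}C&0\end{bmatrix}.$$
It would require $(A_a(\omega),C_a)$ to be UO. This condition already forces the kind of rotation used in [10], [11], so the gyroscope bias again costs no excitation.

**Theorem 2.** Let Assumption 1 hold with $a_y$ in place of $a^{\mathcal B}$. Let $b$ and $b_a$ be constant, let $v$ and $\omega$ be bounded, and let $(A_a(\omega),C_a)$ be UO. No bound needs to be known. Compute $M,y_1,G,h$ from (15) with $\varepsilon=1/2$ and any $\hat b_0\in\mathbb R^3$, and set $\hat b=G^{-1}h$. Run (4) with the augmented matrices and the input $a_y$. Then, from every initial estimate, the errors in $p,v,R,b,b_a$ are $O(e^{-t/4})$.

**Proof.** In the rotated coordinates of Lemma 1, the additional state contributes an acceleration of constant norm. Thus (6) still holds. The forcing term in the error equation only acquires a zero block, so Lemma 1(a) and (b) remain valid. Applying UO to initial states with only a position component gives Assumption 3. Hence $x_a$ is bounded.

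We claim that $G$ is uniformly positive definite. Choose $\alpha\le1/2$ with $\alpha^2L^5<\mu_o$, and take $\rho$ from Lemma 3(a) with $T=L$. Suppose that $d^\top G(t)d\le\rho$ for a unit vector $d$. Then $t\ge L$ and, after a change of sign of $d$ if necessary, $\|m^{\mathcal B}-d\|\le2\alpha$ on $[t-L,t]$.

Consider the free response that starts from $\mathrm{col}(0,0,m^{\mathcal B}(t-L),d)$ at time $t-L$. Its position component, expressed in the inertial frame, satisfies $\ddot q=R(m^{\mathcal B}-d)$ with zero initial data. Thus $\|q\|\le\alpha L^2$, and the output energy on the window is at most $\alpha^2L^5<\mu_o$. This contradicts UO, so $G\ge\rho I_3$.

By (19), $\tilde b=e^{-t/2}G^{-1}\tilde b(0)=O(e^{-t/2})$. Lemma 1(b) then bounds $P$, and (5) shows that the error in $x_a$ is $O((1+t)e^{-t/2})$. The result follows from (26). ∎

## V. An Example at the Limit

We now show that condition (3) cannot be relaxed.

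**Theorem 3.** Suppose that $\min\{2\bar b\bar v,\bar a\}\ge\gamma$. Then there are two motions with constant biases that satisfy Assumptions 1–3 and produce identical measurements. The differences between their positions, velocities, attitudes and biases do not tend to zero.

**Proof.** Let $\nu=\gamma/\bar v$, $d=\Pi_mg/\gamma$ and $E(\alpha)=\exp(\alpha[m]_\times)$. Note that $\nu/2\le\bar b\le\bar\omega$ and that $d$ is a unit vector orthogonal to $m$. Define
$$p_\pm=m+\frac{\gamma}{\nu^2}\big(d+E(\pm\nu t)d\big),\qquad R_\pm=E(\pm\nu t/2),\qquad b_\pm=\mp\frac\nu2m .$$
The two vehicles follow the same circle in opposite directions. Their speed is $\bar v$, their acceleration has norm $\gamma\le\bar a$, and $\omega_\pm=\pm\nu m/2$. Thus Assumption 2 holds.

Since $m^\top p_\pm=1$ and $p_\pm$ is periodic and nonconstant, the bearing is periodic and not confined to a line. The mean of $\Pi_\eta$ over one period is therefore positive definite, which gives Assumption 3.

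For both signs, $\omega_y=0$ and $m^{\mathcal B}=m$. Using $E(\alpha)d+E(-\alpha)d=2\cos(\alpha)\,d$, we also find
$$p^{\mathcal B}=m+\frac{2\gamma}{\nu^2}\cos(\nu t/2)\,d,\qquad a^{\mathcal B}=-(m^\top g)\,m-2\gamma\cos(\nu t/2)\,d .$$
All measurements coincide. However,
$$p_+-p_-=\frac{2\gamma}{\nu^2}\sin(\nu t)\,m\times d,\qquad R_+R_-^\top=E(\nu t),\qquad b_+-b_-=-\nu m .$$
This proves the claim. ∎

Corollary 1 and Theorem 3 give the announced characterization. *A single estimator that converges on every motion satisfying Assumptions 1–3 with a constant bias exists if and only if (3) holds.*

**Remark 1 (Meaning of the Limit).** The two motions share the whole vector $p^{\mathcal B}$, so a range sensor would not remove the obstruction. Theorem 3 is a worst-case statement. Individual motions beyond the limit may still be estimated, as Theorem 2 shows.

## VI. Conclusion

For vehicles with bounded speed and angular rate, the bearing excitation condition of [1] also gives global exponential estimation with an unknown constant gyroscope bias, exactly when $\min\{2\bar b\bar v,\bar a\}<\|m\times g\|$. When the accelerometer is biased as well, uniform observability of the augmented model with an exact gyroscope is enough to estimate both biases.

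The gain conditions in the proofs are conservative, and the guaranteed rate $\varepsilon/2$ may be small. Sensor noise has not been analysed, and no simulations are reported. Practical tuning and low-order heading filters near the limit remain to be studied.
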